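\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\sk}{\operatorname{skew}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{{\bar q}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

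\title{\LARGE\bf The $\kappa^{-1/4}$ Step Size of Retraction-Free Gradient Tracking\\ Is Necessary Under a Local P\L{} Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the step size of decentralized retraction-free gradient tracking (DRFGT) must depend on the condition number $\kappa$ under a local Polyak-\L{}ojasiewicz (P\L) condition. The existing analysis asks for a step size of order $\kappa^{-1/4}/L$. Under a global P\L{} condition, Euclidean gradient tracking is known not to need this factor. We prove that under the local condition it is necessary. On every connected network, there is a problem for which DRFGT, started exactly at a nondegenerate global minimizer with a stable step size above this order, leaves the minimizer for good. We also prove a matching convergence theorem on every Stiefel manifold. The threshold scales as $\kappa^{-1/4}$ for objectives with two bounded derivatives, as $\kappa^{-1/6}$ with three, and as $\kappa^{-1/8}$ with four or more. The resulting iteration complexities $\kappa^{5/4}$, $\kappa^{7/6}$ and $\kappa^{9/8}$, each times $\log(1/\varepsilon)$, are tight.
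\end{abstract}

\section{Introduction}

We consider $n$ agents that cooperate over a network to solve
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x_1,\dots,x_n\in\R^{d\times r}}\ \ &\frac1n\sum_{i=1}^n f_i(x_i)\\
\text{s.t.}\ \ &x_1=\dots=x_n\in\St(d,r)\triangleq\{x\mid x^\top x=I_r\},
\end{aligned}
\end{equation}
where agent $i$ holds the smooth non-convex function $f_i$. We call $f\triangleq\frac1n\sum_if_i$ the network function.

Sun, Chen, Garcia and Shahrampour \cite{sun} proposed DRFGT for Problem \eqref{eq:problem}. It applies gradient tracking \cite{next,quli} to the landing field of \cite{ablin22}, so it needs no retraction. Their fastest guarantee is a local linear rate. It assumes that $f$ satisfies a P\L{} inequality with factor $\mu$ near a set of minimizers, and for large $\kappa=L/\mu$ its binding step size condition is
\begin{equation}\label{eq:old}
\alpha=\mathcal{O}\big((1-\sigma_W)\,\kappa^{-1/4}/L\big).
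\end{equation}
Here $L$ is the smoothness factor and $1-\sigma_W$ is the spectral gap. This gives $\mathcal{O}(\kappa^{5/4}\log(1/\varepsilon))$ iterations, whereas centralized gradient descent needs $\mathcal{O}(\kappa\log(1/\varepsilon))$.

There is good reason to take \eqref{eq:old} for an artifact of the proof. The same condition appeared for Euclidean problems under a global P\L{} inequality \cite{xin}, and a Lyapunov analysis later gave a tracking method whose step size is free of $\kappa$ \cite{beer}. We show that under the local assumption of \cite{sun}, condition \eqref{eq:old} is nevertheless sharp, both in $\kappa$ and in the spectral gap.

Two effects combine to cause this. First, the local gradients do not vanish at a minimizer of $f$. The agents therefore move apart before the trackers agree, and the differences in their curvatures displace the network average by an amount of order $(\alpha L)^2/(1-\sigma_W)^2$. Second, a P\L{} inequality on a ball of constant radius is compatible with a basin of attraction whose boundary passes within $\mathcal{O}(\kappa^{-1/2})$ of the minimizer. Equating the two lengths gives \eqref{eq:old}.

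\begin{table}[t]
\caption{Dependence on $\kappa$ for single-step gradient tracking on a fixed network, up to constant factors. $q$: number of bounded derivatives. Heterogeneity is measured in units of $L$; see Section \ref{sec:alg} for the entry of \cite{sun}.}
\label{tab}
\centering
\begin{tabular}{lcccccc}
\toprule
 & GT & BEER & DRFGT & \multicolumn{3}{c}{DRFGT (\textbf{this paper})}\\
 & \cite{xin} & \cite{beer} & \cite{sun} & $q=2$ & $q=3$ & $q\ge4$\\
\midrule
P\L{} condition & global & global & local & local & local & local\\
Heterogeneity & any & any & $\mathcal{O}(\kappa^{-1/2})$ & $\mathcal{O}(1)$ & $\mathcal{O}(1)$ & $\mathcal{O}(1)$\\
Step size $\alpha L$ & $\kappa^{-1/4}$ & $1$ & $\kappa^{-1/4}$ & $\kappa^{-1/4}$ & $\kappa^{-1/6}$ & $\kappa^{-1/8}$\\
Iterations$/\log(1/\varepsilon)$ & $\kappa^{5/4}$ & $\kappa$ & $\kappa^{5/4}$ & $\kappa^{5/4}$ & $\kappa^{7/6}$ & $\kappa^{9/8}$\\
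Restriction shown necessary & no & N/A & no & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

Let the objectives have $q\ge2$ bounded derivatives, and let $\bq\triangleq\min\{q,4\}$. We show that the critical step size of DRFGT has order $(1-\sigma_W)\kappa^{-1/(2\bq)}/L$ (see Table \ref{tab}).

\begin{itemize}
\item We construct a problem on the sphere $\St(3,1)$ for which, above the threshold, DRFGT leaves a global minimizer and accumulates only at suboptimal stationary points (Theorem \ref{thm:lower}). The iterates stay in the safety region, reach consensus and become feasible, so the failure is not an instability.
\item We prove that below the threshold DRFGT converges linearly on every $\St(d,r)$, without assuming that the local gradients are similar (Theorem \ref{thm:upper}). For $q\ge3$ this improves \eqref{eq:old}. Derivatives beyond the fourth give no further gain.
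\item We deduce the exact order of the iteration complexity (Corollary \ref{cor:complexity}). For $q=2$ we also find, up to an additive constant, how many preliminary gossip rounds are needed to free the step size from $\kappa$ (Corollary \ref{cor:warm}).
\end{itemize}

\section{Related Literature}

\subsection{Optimization Under P\L{} Conditions}
Under a global P\L{} inequality, the $\mathcal{O}(\kappa\log(1/\varepsilon))$ complexity of gradient descent is optimal \cite{yue}. The local inequality is related to quadratic growth in \cite{rebjock}, and the asymptotic rates it implies are studied in \cite{kassing}. It is also the assumption behind the local rate of the Newton-Schulz method of \cite{su} on the Stiefel manifold. Local results usually rest on \L{}ojasiewicz's length argument, which traps a descent method near a minimizer once the function value is low enough (see, e.g., \cite{absilkurdyka}). We use this argument too, but we also need the exact radius from which capture is guaranteed. The role of four derivatives in our answer was suggested by the Fefferman-Phong decomposition of nonnegative functions into squares \cite{fp}, although our proof does not use it.

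\subsection{Decentralized Methods and Their Step Sizes}
For Problem \eqref{eq:problem}, sublinear rates are known for the retraction-based DRGTA \cite{chen21} and for the retraction-free DESTINY \cite{destiny}, RF-EXTRA \cite{rfextra} and PLADOS \cite{plados}. In Euclidean space, linear rates under a global P\L{} inequality are given in \cite{xin,beer} and, with multi-step consensus, in \cite{bai}. Rates under the Kurdyka-\L{}ojasiewicz property are obtained in \cite{chenKL}. They describe the approach to whichever stationary point the algorithm selects, while our question is which point it selects.

Recent sharp results on gradient tracking include exact worst-case linear rates \cite{tian} and the spectral dependence of the stochastic steady state \cite{alghunaim}. We know of no earlier result showing that ill-conditioning of the network function forces a smaller step size. Our Lyapunov function is of the standard type used in \cite{beer}. The transient $kW^{k-1}$ that drives our example is a known feature of tracking (see, e.g., \cite{koloskova}).

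\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Frobenius norm and for the induced norm of multilinear maps, and $\|\cdot\|_2$ for the spectral norm. The symmetric and skew parts of a matrix are $\sym(\cdot)$ and $\sk(\cdot)$. For $x\in\R^3$, $[x]_j=\langle e_j,x\rangle$ is the $j$-th coordinate. Bold letters stack the variables of all agents, a bar denotes the network average, and a tilde denotes a stacked variable with its average subtracted.

We regard the smoothness order $q$, the P\L{} radius $\delta$ and the ratio $\lambda/L$, all defined below, as fixed. The letters $c,C$ and the notation $\mathcal{O}(\cdot)$ stand for positive constants that depend only on these three quantities and may change between occurrences. Where a lower bound is involved, they may also depend on the parameter $\vartheta$ of Definition \ref{def:spread}. They do not otherwise depend on the network, and they never depend on $d$, $r$, $\kappa$ or $\alpha$.

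\subsection{The Landing Field}
Let $\nu(x)\triangleq\|x^\top x-I_r\|$, and let $\St^\epsilon\triangleq\{x\mid\nu(x)\le\epsilon\}$ be the safety region. On $\St^{1/2}$, the projection onto the manifold is $\Pi(x)\triangleq x(x^\top x)^{-1/2}$. For a penalty $\lambda>0$, the landing field \cite{ablin22,ablin24} is
\[
\Lambda(x)\triangleq\grad f(x)+\lambda x(x^\top x-I_r),\qquad \grad f(x)\triangleq\sk(\nabla f(x)x^\top)x .
\]
Its two terms are orthogonal. The local field $\Lambda_i$ is defined in the same way from $f_i$. For $p\in\St(d,r)$, we also use the tangential part of the Euclidean gradient,
\[
\xi(p)\triangleq\nabla f(p)-p\sym(p^\top\nabla f(p)).
\]
Expanding both sides shows that
\begin{equation}\label{eq:G}
\Lambda(p)=\grad f(p)=G_p\,\xi(p),\qquad G_p\triangleq\tfrac12(I_d+pp^\top),\qquad \tfrac12I_d\preceq G_p\preceq I_d .
\end{equation}

\subsection{Technical Assumptions}

\begin{assumption}[Network]\label{as:net}
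The mixing matrix $W\in\R^{n\times n}$, $n\ge2$, is symmetric and doubly stochastic, and $\sigma_W\triangleq\|W-\one\one^\top/n\|_2<1$. We write $\gamma\triangleq1-\sigma_W$.
\end{assumption}

\begin{assumption}[Smoothness of Order $q$]\label{as:smooth}
For an integer $q\ge2$, each $f_i$ is $C^q$, and $\|\nabla^jf_i(x)\|\le L$ for all $1\le j\le q$ and $x\in\St^{1/2}$.
\end{assumption}

Like the constant $\hat L$ of \cite{sun}, our $L$ bounds the gradient as well as the curvature. Fixing $\lambda/L$ is the regime recommended there.

\begin{assumption}[Local Riemannian P\L]\label{as:pl}
The set $\cS$ of local minimizers of $f$ on $\St(d,r)$ with a given value $f^*$ is nonempty. For some $\mu\in(0,L]$ and $\delta\in(0,1/4]$,
\[
0\le f(x)-f^*\le\frac1{2\mu}\|\grad f(x)\|^2\quad\text{for all }x\in\St(d,r)\text{ with }\dist(x,\cS)\le2\delta .
\]
We write $\kappa\triangleq L/\mu$.
\end{assumption}

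In \cite{sun} the inequality is written for $|f(x)-f^*|$, but the proofs there also use $f\ge f^*$ on this neighborhood. Our example satisfies both forms. Its constants involve one more property of the network.

\begin{definition}[Spread Network]\label{def:spread}
The matrix $W$ is $\vartheta$-spread, with $\vartheta\in(0,1]$, if it has an eigenpair $Ws=\omega s$ with $\omega\ne1$, $\max_i|s_i|\le1$ and
\[
\frac{\|s\|^2}{n(1-\omega)^2}\ge\frac{\vartheta}{\gamma^2}.
\]
\end{definition}

Every $W$ in Assumption \ref{as:net} is $\vartheta$-spread for some $\vartheta>0$. For the lazy ring of the synthetic experiment in \cite{sun}, and for $W=\one\one^\top/n$, the vector $s_i=\cos(2\pi i/n)$ gives $\omega=\sigma_W$ and $\vartheta=1/2$ for every $n$. On such families our bounds are sharp in $\gamma$ as well as in $\kappa$.

Dividing $f_i$, $\lambda$ and $\mu$ by $L$ and multiplying $\alpha$ by $L$ does not change the points visited by DRFGT. We state theorems and corollaries for general $L$. \emph{In all lemmas, propositions, constructions and proofs we set $L=1$.}

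\subsection{A Merit Function}
The merit function of \cite{ablin24,sun} contains $\nabla f$, so its smoothness involves third derivatives of $f$. To cover $q=2$, we use instead a function of the constraint dissolving type \cite{cdf}:
\[
F(x)\triangleq f(\Pi(x))-f^*+B_1\nu(x)^2 .
\]
The projection appears only in the analysis.

\begin{proposition}\label{prop:merit}
Let Assumption \ref{as:smooth} hold and let $B_1$ be a large enough constant. Then $\|\nabla^2F\|\le C$ on $\St^{1/2}$. For $x\in\St^{1/8}$ and $p=\Pi(x)$,
\begin{gather}
c\,(\|\xi(p)\|+\nu(x))\le\|\Lambda(x)\|\le C(\|\xi(p)\|+\nu(x)),\label{eq:equiv}\\
\|\nabla F(x)\|\le C\|\Lambda(x)\|,\qquad\langle\nabla F(x),\Lambda(x)\rangle\ge c\,\|\Lambda(x)\|^2.\label{eq:angle}
\end{gather}
\end{proposition}

All proofs are in the Appendix.

\section{Main Results}

We first recall the algorithm and derive the estimates that both bounds share. We then present the example and the matching convergence theorem.

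\subsection{DRFGT and Its Critical Step Size}\label{sec:alg}
Let $\W\triangleq W\otimes I_d$, and let $\bL_k$ stack the fields $\Lambda_i(x_{i,k})$. All agents start at the same point $x_0\in\St^{1/8}$ and iterate
\begin{equation}\label{eq:alg}
\X_{k+1}=\W\X_k-\alpha\Y_k,\qquad \Y_{k+1}=\W\Y_k+\bL_{k+1}-\bL_k,\qquad \Y_0=\W^{T}\bL_0 .
\end{equation}
The integer $T\ge0$ counts optional gossip rounds before the first step. DRFGT as defined in \cite{sun} is the case $T=0$, up to a shift of the index. Its formal initialization $y_{i,0}=\Lambda_i(x_{i,0})=0$ produces one iteration that leaves $x_0$ in place and loads $\Lambda_i(x_0)$ into the trackers.

\begin{assumption}[Heterogeneity]\label{as:het}
For some $\zeta\in(0,2]$, we have $\frac1n\sum_i\|\grad f_i(x_0)-\grad f(x_0)\|^2\le\zeta^2L^2$. We write $\zeta_T\triangleq\sigma_W^T\zeta$, with $\zeta_0=\zeta$.
\end{assumption}

The choice $\zeta=2$ is always valid under Assumption \ref{as:smooth}. In contrast, \cite[Thm.~IV.11]{sun} requires an initial tracking error corresponding to $\zeta=\mathcal{O}(\kappa^{-1/2})$. The formal zero initialization does not avoid this requirement, because the recursion in that theorem fails at the loading iteration: for $x_0\in\cS$ its state is zero before that iteration and, if the local gradients differ, nonzero after it.

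We define
\begin{equation}\label{eq:steps}
\bar\alpha\triangleq\frac{c_0}{L}\min\Big\{\gamma^2,\frac{\gamma}{\sqrt n}\Big\},\qquad
\alpha_*\triangleq\frac{\gamma}{L\sqrt{\zeta_T}}\,\kappa^{-1/(2\bq)},\qquad
\eta\triangleq\frac{\alpha L}{\gamma},
\end{equation}
where $c_0$ is a sufficiently small constant. We call $\alpha\in(0,\bar\alpha]$ \emph{admissible}. This range does not depend on $\kappa$. Up to a constant factor it contains the safe range $\alpha=\mathcal{O}(\gamma^2/(\sqrt nL))$ of \cite{sun}. Our goal is to show that $\alpha_*$ is the critical step size within it.

\subsection{Dynamical System Analysis}\label{sec:system}
In this subsection, Assumptions \ref{as:net}, \ref{as:smooth} and \ref{as:het} hold and $\alpha$ is admissible. We abbreviate
\[
p_k\triangleq\Pi(\bar x_k),\qquad\xi_k\triangleq\xi(p_k),\qquad\nu_k\triangleq\nu(\bar x_k),\qquad g_k\triangleq\|\Lambda(\bar x_k)\|,
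\]
and combine the two consensus errors into
\[
Q_k\triangleq\eta X_k+2\eta^2Y_k,\qquad X_k\triangleq\|\tilde\X_k\|/\sqrt n,\qquad Y_k\triangleq\|\tilde\Y_k\|/\sqrt n .
\]
The quantity $Q_k$ measures how far the current disagreement can still displace the average. Initially, $Q_0\le2\eta^2\zeta_T$.

\begin{proposition}[Safety and Error Recursions]\label{prop:safe}
For all $k$ and $i$, we have $\nu_k\le1/8$, $Q_k\le4\eta^2$, $x_{i,k}\in\St^{1/2}$ and $\|\bar x_{k+1}-\bar x_k\|\le C\alpha$. Moreover,
\begin{align}
\|\bar x_{k+1}-\bar x_k+\alpha\Lambda(\bar x_k)\|&\le C\gamma Q_k,\label{eq:avg}\\
Q_{k+1}&\le(1-\gamma/4)Q_k+C\eta^2\alpha g_k,\label{eq:Q}\\
\nu_{k+1}&\le(1-\alpha\lambda)\nu_k+\alpha^2g_k^2+C\gamma Q_k.\label{eq:nu}
\end{align}
\end{proposition}

\begin{lemma}[Descent]\label{lem:descent}
For a large enough constant $B_2$, the quantities $E_k\triangleq F(\bar x_k)+B_2Q_k^2/\eta$ and $\Gamma_k\triangleq(g_k^2+Q_k^2/\eta^2)^{1/2}$ satisfy
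\begin{equation}\label{eq:E}
E_{k+1}\le E_k-c\,\alpha\Gamma_k^2 .
\end{equation}
\end{lemma}

The iterates are trapped near $\cS$ once $E_k\le c\mu$. For $x_0\in\cS$ and heterogeneity of order one, $E_0$ has order $\eta^3$, so Lemma \ref{lem:descent} alone would require $\eta=\mathcal{O}(\kappa^{-1/3})$. To reach the true threshold we must follow distances as well as energy.

\begin{lemma}[Initial Phase]\label{lem:short}
Let $x^*\in\cS$ and $\rho_k\triangleq\|\bar x_k-x^*\|$. For $k\le\lceil1/\alpha\rceil$,
\[
\rho_k\le C(\rho_0+Q_0),\qquad Q_k\le C(e^{-\gamma k/4}+\eta^3)(\rho_0+Q_0).
\]
\end{lemma}

\subsection{Escape of DRFGT From a Global Minimizer}\label{sec:lower}
Our network function has two parallel valleys at a distance of order $w$. The first contains the minimizer. The second is slightly higher and is tilted, so it has no stationary point inside the P\L{} neighborhood. The cross-section is the double well
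\[
P_0(t)\triangleq3t^4-20t^3+36t^2,\qquad P_0'(t)=12t(t-2)(t-3).
\]
For $q\ge4$ let $P\triangleq P_0$. For $q\in\{2,3\}$ let $P\triangleq P_0\circ\psi$, where $\psi$ is a fixed smooth nondecreasing function with $\psi(t)=t$ for $|t|\le3$ and $\psi'(t)=0$ for $|t|\ge4$. Given a small constant $a\in(0,1)$, set
\[
m\triangleq64\mu,\qquad w\triangleq(m/a)^{1/\bq}.
\]
We take $\kappa$ large enough that $w\le1/100$. For $p\in\St(3,1)$ with $u=[p]_1$ and $v=[p]_2$, define
\begin{equation}\label{eq:phi}
\varphi(p)\triangleq m\big(v^2+(2-v)P(u/w)\big).
\end{equation}
For $q\ge4$ this is a polynomial of degree five. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[1/2,2]$ and is supported in $[1/4,3]$. With $s$ from Definition \ref{def:spread}, the objectives are
\begin{equation}\label{eq:instance}
f(x)\triangleq\chi(\|x\|)\,\varphi(x/\|x\|),\qquad h(x)\triangleq\frac\zeta4[x]_1+\frac18[x]_1^2,\qquad f_i\triangleq f+s_ih .
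\end{equation}
Since $\sum_is_i=0$, the network function is $f$. We put $x^*\triangleq e_3$.

\begin{lemma}[Properties of the Example]\label{lem:instance}
We have $\|\nabla^jf\|\le Ca$ on $\R^3$ for $1\le j\le q$. For small $a$, Assumptions \ref{as:smooth} and \ref{as:pl} hold with $f^*=0$ and $\cS=\{\pm e_3\}$. For $p\in\St(3,1)$ and $u=[p]_1$:
\begin{enumerate}
\item if $u\ge w$, then $f(p)\ge19m$ and $\|\xi(p)\|\le Cau$;
\item if $2.2w\le u\le2.8w$, then $-[\xi(p)]_1\ge\frac12\|\xi(p)\|$.
\end{enumerate}
The constants $C$ do not depend on $a$.
\end{lemma}

The example does not hide ill-conditioning in the constants of \cite{sun}. On the safety region $\langle x,\nabla f(x)\rangle=0$, so the merit function used there is $f$ plus a multiple of $\nu^2$, and the constants $L'$ and $\mu'$ of that paper are $\Theta(L)$ and $\Theta(\mu)$.

Next we show that the ridge between the valleys cannot be crossed back, and that the initial disagreement carries the average over it. Let $u_k\triangleq[p_k]_1$ and $Z_k\triangleq Q_k+\eta\nu_k$. In both lemmas, $\alpha$ is admissible and $a$ and $c_0$ are small enough.

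\begin{lemma}[Barrier]\label{lem:barrier}
Consider any local objectives that satisfy Assumption \ref{as:smooth} and average to the function $f$ in \eqref{eq:instance}. There is a constant $B_3$, independent of $a$ and $c_0$, such that if
\begin{equation}\label{eq:barrier}
u_k-10B_3Z_k\ge0\qquad\text{and}\qquad u_k-B_3Z_k\ge2.2w
\end{equation}
hold at one iteration, then they hold at all later iterations.
\end{lemma}

\begin{lemma}[Drift of the Average]\label{lem:drift}
Consider the objectives \eqref{eq:instance}, with $T=0$ or $\omega=\sigma_W$. Suppose that $D\triangleq\eta^2\zeta_T\ge500w/\vartheta$ and $\|x_0-x^*\|\le w$. Then Assumption \ref{as:het} holds, and \eqref{eq:barrier} holds at some iteration $\tau\le C/\gamma$.
\end{lemma}

These lemmas give our first main result.

\begin{theorem}[Escape Above the Threshold]\label{thm:lower}
Let $W$ satisfy Assumption \ref{as:net} and be $\vartheta$-spread. If $T\ge1$, assume also $\omega=\sigma_W$. Let $q\ge2$, $\zeta\in(0,2]$ and $\kappa\ge C$. There are $C^\infty$ objectives satisfying Assumptions \ref{as:smooth} and \ref{as:pl} on $\St(3,1)$, with $\cS=\{\pm x^*\}$ a pair of nondegenerate global minimizers, such that the following holds. Whenever
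\[
C\alpha_*\le\alpha\le\bar\alpha\qquad\text{and}\qquad\|x_0-x^*\|\le\kappa^{-1/\bq},
\]
Assumption \ref{as:het} is satisfied and the agents reach consensus asymptotically, but every accumulation point $\hat x$ of their iterates is a stationary point on $\St(3,1)$ with
\[
f(\hat x)\ge f^*+\mu\qquad\text{and}\qquad\dist(\hat x,\cS)>2\delta .
\]
\end{theorem}

The theorem includes $x_0=x^*$, and one instance serves the whole interval of step sizes. For a fixed network and fixed $\zeta_T>0$, this interval is nonempty for all large $\kappa$. With $q=2$, $T=0$ and $\zeta=2$, its lower end has the order \eqref{eq:old}.

\subsection{Local Linear Convergence Below the Threshold}\label{sec:upper}
Throughout this subsection, $d$ and $r$ are arbitrary, Assumptions \ref{as:net}, \ref{as:smooth}, \ref{as:pl} and \ref{as:het} hold, and $\alpha$ is admissible. We must show that a displacement of size $c\kappa^{-1/\bq}$ is harmless. For $q\ge3$, such a displacement can raise $f-f^*$ far above the trapping level $c\mu$. The next lemma keeps the iterates nearby while this excess is dissipated.

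\begin{lemma}[Approximate Star-Convexity]\label{lem:star}
If $x^*\in\cS$, $p\in\St(d,r)$ and $\|p-x^*\|\le\delta/4$, then
\[
f(p)-f^*\le\langle\xi(p),p-x^*\rangle+C\|p-x^*\|^{\bq}.
\]
\end{lemma}

\begin{proposition}[Relaxation]\label{prop:relax}
Let $x^*\in\cS$ and $0<w\le c$. Suppose that $\|x_0-x^*\|\le w$ and $\eta^2\zeta_T\le w$. If $q\ge3$, suppose also that $\eta^2\le w$. Then there is $K\le Cw^{2-\bq}/\alpha$ such that
\[
\|\bar x_k-x^*\|\le Cw\ \text{ for all }k\le K,\qquad\text{and}\qquad E_K\le Cw^{\bq}.
\]
\end{proposition}

Choosing $w^\bq$ of order $\mu$ leads to our second main result.

\begin{theorem}[Local Linear Convergence]\label{thm:upper}
Suppose that $q=2$ or $\zeta_T\ge1$. There is a constant $c_1$ such that, if
\[
\alpha\le\min\{\bar\alpha,\ c_1\alpha_*\}\qquad\text{and}\qquad\dist(x_0,\cS)\le c_1\kappa^{-1/\bq},
\]
then $\max_i\dist(x_{i,k},\cS)\le C(1-c\,\alpha\mu)^k$ for all $k\ge0$.
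\end{theorem}

For the original algorithm, $T=0$ and the always valid choice $\zeta=2$ meet the first hypothesis for every $q$. The initial radius is sharp as well. Indeed, take $f_i=f$ from \eqref{eq:instance} and $x_0=(3w,0,\sqrt{1-9w^2})$, with $w$ as in Section \ref{sec:lower}. Then $Z_0=0$ and \eqref{eq:barrier} holds at $k=0$, so no admissible step size leads to $\cS$.

We now combine the two theorems. Let $N(\alpha,\varepsilon)$ be the first iteration from which all agents remain within distance $\varepsilon$ of $\cS$. We take its supremum over all $d$, $r$, objectives and initial points that satisfy Assumptions \ref{as:smooth}, \ref{as:pl} and \ref{as:het} and $\dist(x_0,\cS)\le c_1\kappa^{-1/\bq}$.

\begin{corollary}[Iteration Complexity]\label{cor:complexity}
Let $W$ be $\vartheta$-spread, $T=0$, $\zeta=2$, $\kappa\ge C$ and $\varepsilon\le c/\kappa$. If $\kappa$ is large enough that $\alpha_*\le\bar\alpha$, then
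\[
\inf_{0<\alpha\le\bar\alpha}N(\alpha,\varepsilon)=\Theta\Big(\frac{\kappa^{1+1/(2\bq)}}{1-\sigma_W}\log\frac1\varepsilon\Big).
\]
\end{corollary}

\begin{corollary}[Preliminary Gossip]\label{cor:warm}
Let $q=2$. Fix $\zeta$, a positive semidefinite $W$ with $\sigma_W>0$, and an admissible $\alpha$. As $\kappa\to\infty$, the least $T$ for which $N(\alpha,\varepsilon)$ is finite for all $\varepsilon>0$ equals
\[
\frac{\log\kappa}{2\log(1/\sigma_W)}
\]
up to a term that is bounded in $\kappa$.
\end{corollary}

With this many preliminary rounds, Theorem \ref{thm:upper} gives $\mathcal{O}(\kappa\log(1/\varepsilon))$ iterations on a fixed network, as for centralized gradient descent.

\section{Conclusion}
Under a local P\L{} condition, the $\kappa^{-1/4}$ step size of DRFGT cannot be improved for objectives with bounded Hessians. More smoothness improves the exponent to $1/6$ and then to $1/8$, and no further. The obstruction comes from the first iterations, and a logarithmic number of preliminary gossip rounds removes it.

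Our lower bound concerns constant step sizes in the admissible range, with $\lambda$ of order $L$. It is not a lower bound for all decentralized algorithms, and we do not claim that $\bar\alpha$ is optimal. We leave open whether a dependence on $\kappa$ is needed for quadratic objectives.

\section*{Appendix}
We use $\alpha=\eta\gamma$, $\eta\le c_0\gamma$ and $\sqrt n\,\eta\le c_0$ without comment. No constant $c$ or $C$ changes when $c_0$ is decreased.

\subsection{Useful Lemmas and Inequalities}

\begin{alemma}\label{lem:basic}
Let Assumption \ref{as:smooth} hold.
\begin{enumerate}
\item If $x\in\St^{1/8}$, the closed ball of radius $1/8$ around $x$ lies in $\St^{1/2}$, and $\|x-\Pi(x)\|\le\nu(x)$.
\item On $\St^{1/2}$, the fields $\Lambda_i$ and their first derivatives are bounded by $C$. So are the derivatives of orders $1,\dots,q$ of $\Pi$, $f\circ\Pi$ and $\nu^2$.
\item For $p\in\St(d,r)$, the derivative $\Pi'(p)$ is the orthogonal projector onto the tangent space, and $\nabla(f\circ\Pi)(p)=\xi(p)$.
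\end{enumerate}
\end{alemma}
\begin{proof}
For $\|y-x\|\le1/8$ we have $\nu(y)\le\frac18+\frac14\sqrt{9/8}+\frac1{64}<\frac12$. Each singular value $\varsigma$ of $x$ satisfies $|\varsigma-1|\le|\varsigma^2-1|$. This proves the first item.

The bounds for $\Lambda_i$ and $\nu^2$ follow from the product rule and $\|AB\|\le\|A\|_2\|B\|$. For $\Pi$, write $\Delta=x^\top x-I_r$ and $\Pi(x)=x\sum_{l\ge0}\binom{-1/2}{l}\Delta^l$. Differentiate the $l$-th term $j\ge1$ times along unit directions. This gives at most $(l+1)^j$ products. In each, the differentiated factors have bounded Frobenius norm and at least $l-j$ factors equal $\Delta$, so the product has norm at most $C2^{-l}$. Summing over $l$ and using the chain rule proves the second item. At $\Delta=0$ the series gives $\Pi'(p)y=y-p\sym(p^\top y)$, which proves the third.
\end{proof}

Every Lipschitz or Taylor estimate below is applied inside a ball of the kind in the first item. The next lemma is the classical length argument (cf.\ \cite{absilkurdyka,rebjock}), with an explicit radius.

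\begin{alemma}[Quadratic Growth]\label{lem:qg}
Let Assumptions \ref{as:smooth} and \ref{as:pl} hold. Then $\cS$ is closed, and every $p\in\St(d,r)$ with $\dist(p,\cS)\le\delta$ satisfies $\dist(p,\cS)^2\le2(f(p)-f^*)/\mu$.
\end{alemma}
\begin{proof}
A point of the manifold with value $f^*$ at distance less than $2\delta$ from $\cS$ is a local minimizer, so it belongs to $\cS$. In particular $\cS$ is closed. Let $\Phi=\sqrt{2(f-f^*)/\mu}$. We may assume $0<\Phi(p)<\delta$. Follow the flow $\dot p=-\xi(p)$ on the manifold. While it is in the P\L{} neighborhood and $\Phi>0$, \eqref{eq:G} gives $\|\xi\|\ge\|\grad f\|\ge\mu\Phi$, and so
\[
\dot\Phi=-\|\xi\|^2/(\mu\Phi)\le-\|\xi\|\le-\mu\Phi .
\]
The path therefore has length at most $\Phi(p)<\delta$. It never leaves the neighborhood, and it converges to a point with $\Phi=0$, which lies in $\cS$.
\end{proof}

\pf{Proposition \ref{prop:merit}}
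The Hessian bound follows from Lemma \ref{lem:basic}. Write $\xi=\xi(p)$, $\nu=\nu(x)$ and $\Delta=x^\top x-I_r$. By Lemma \ref{lem:basic} and \eqref{eq:G},
\[
\Lambda(x)=G_p\xi+\mathcal{O}(\nu),\qquad\nabla(f\circ\Pi)(x)=\xi+\mathcal{O}(\nu).
\]
Orthogonality of the two terms of $\Lambda$ gives $\|\Lambda(x)\|\ge\lambda\|x\Delta\|\ge c\nu$, and \eqref{eq:equiv} follows. Since $\nabla(\nu^2)=4x\Delta$, we also obtain the first part of \eqref{eq:angle}. Finally,
\[
\langle\nabla(f\circ\Pi),\Lambda\rangle\ge\tfrac12\|\xi\|^2-C\|\xi\|\nu-C\nu^2\ge\tfrac14\|\xi\|^2-C\nu^2,\qquad
\langle\nabla(\nu^2),\Lambda\rangle=4\lambda\|x\Delta\|^2\ge2\lambda\nu^2 .
\]
For large $B_1$ these give $\langle\nabla F,\Lambda\rangle\ge\frac14(\|\xi\|^2+\nu^2)$, and \eqref{eq:equiv} completes the proof. \qed

\subsection{Proofs in Section \ref{sec:system}}

\pf{Proposition \ref{prop:safe}}
Averaging \eqref{eq:alg} gives $\bar y_k=\frac1n\sum_i\Lambda_i(x_{i,k})$ and $\bar x_{k+1}=\bar x_k-\alpha\bar y_k$. We use induction on the claims $\nu_k\le1/8$ and $Q_k\le4\eta^2$, which hold for $k=0$.

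The claims imply $X_k\le4\eta$, $Y_k\le2$ and $\|x_{i,k}-\bar x_k\|\le\sqrt nX_k\le4c_0$. By Lemma \ref{lem:basic}, we have $x_{i,k}\in\St^{1/2}$, $g_k\le C$ and $\|\bar y_k-\Lambda(\bar x_k)\|\le CX_k$. Since $\alpha X_k\le\gamma Q_k$, this proves \eqref{eq:avg} and $\|\bar x_{k+1}-\bar x_k\|\le C\alpha$.

Next, $X_{k+1}\le\sigma_WX_k+\alpha Y_k\le6\eta$. Hence every $x_{i,k+1}$ is also within $1/8$ of $\bar x_k$, and
\[
Y_{k+1}\le\sigma_WY_k+C(X_k+X_{k+1}+\alpha\|\bar y_k\|)\le\sigma_WY_k+C(X_k+\alpha Y_k+\alpha g_k).
\]
Using $\eta\alpha Y_k=\frac\gamma2\cdot2\eta^2Y_k$, we obtain
\[
Q_{k+1}\le(\sigma_W+C\eta)\,\eta X_k+\big(\sigma_W+\tfrac\gamma2+C\alpha\big)\,2\eta^2Y_k+C\eta^2\alpha g_k .
\]
For small $c_0$ this is \eqref{eq:Q}.

Let $x=\bar x_k$, $\Delta=x^\top x-I_r$ and $x^+=x-\alpha\Lambda(x)$. The matrix $x^\top\grad f(x)$ is skew, so
\[
(x^+)^\top x^+-I_r=(I_r-2\alpha\lambda x^\top x)\Delta+\alpha^2\Lambda(x)^\top\Lambda(x).
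\]
Here $\|I_r-2\alpha\lambda x^\top x\|_2\le1-\alpha\lambda$. Since $\nu$ is $C$-Lipschitz on the ball, \eqref{eq:avg} gives \eqref{eq:nu}.

Finally, $Q_{k+1}\le4\eta^2-\gamma\eta^2+C\gamma\eta^3\le4\eta^2$ and $\nu_{k+1}\le(1-\alpha\lambda)/8+C\alpha\eta\le1/8$. This closes the induction. \qed

\pf{Lemma \ref{lem:descent}}
Note that $\gamma Q_k=\alpha Q_k/\eta$. Proposition \ref{prop:merit}, \eqref{eq:avg} and the AM-GM inequality give
\[
F(\bar x_{k+1})-F(\bar x_k)\le-c\,\alpha g_k^2+C\alpha g_k\frac{Q_k}\eta+C\alpha^2\Gamma_k^2\le-c\,\alpha g_k^2+C_1\alpha\frac{Q_k^2}{\eta^2}.
\]
By convexity of the square, \eqref{eq:Q} implies $Q_{k+1}^2\le(1-\gamma/4)Q_k^2+C\eta^4\alpha^2g_k^2/\gamma$. Dividing by $\eta$,
\[
\frac{Q_{k+1}^2}\eta-\frac{Q_k^2}\eta\le-\frac\alpha4\frac{Q_k^2}{\eta^2}+C\eta^4\alpha g_k^2 .
\]
Multiply this by $B_2=4(C_1+1)$ and add it to the first inequality. For small $c_0$ we get \eqref{eq:E}. \qed

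\pf{Lemma \ref{lem:short}}
We have $g_k\le C\rho_k$. This follows from $\Lambda(x^*)=0$ if $\rho_k\le1/8$, and from $g_k\le C$ otherwise. By \eqref{eq:avg}, $\rho_{k+1}\le(1+C\alpha)\rho_k+C_2\gamma Q_k$. With \eqref{eq:Q}, this shows that $\rho_k+4C_2Q_k$ grows by a factor of at most $1+C\alpha$ per iteration, which proves the first bound. Unrolling \eqref{eq:Q} gives $Q_k\le e^{-\gamma k/4}Q_0+C\eta^3\max_{j\le k}\rho_j$, which proves the second. \qed

\subsection{Proofs in Section \ref{sec:lower}}
In the proofs of the three lemmas, the constants $c$ and $C$ do not depend on $a$ or on the constant $A$ introduced below.

\pf{Lemma \ref{lem:instance}}
For $q\le3$, the function $P$ and its derivatives are bounded. The $j$-th derivative of $u\mapsto mP(u/w)$ is then at most $Caw^{q-j}\le Ca$ for $0\le j\le q$. For $q\ge4$,
\[
mP(u/w)=a(3u^4-20wu^3+36w^2u^2),
\]
and the same bound holds on $|u|\le1$. The chain rule gives $\|\nabla^jf\|\le Ca$. On $\St^{1/2}$ we have $\|\nabla h\|\le(2+\sqrt{3/2})/4<0.9$ and $\|\nabla^2h\|=1/4$, and the higher derivatives of $h$ vanish. Hence Assumption \ref{as:smooth} holds for small $a$.

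The values $P_0(-1)=59$, $P_0(1)=19$, $P_0(2)=32$ and $P_0(3)=27$ and the sign of $P_0'$ show that $P\ge19$ for $|t|\ge1$. For $|t|\le1$ we have $19t^2\le P\le59t^2$ and $|P'|\ge24|t|$, so $(P')^2\ge9P$. Thus $\varphi\ge0$, with equality only at $\pm e_3$, and these minimizers are nondegenerate. With $P$ and $P'$ evaluated at $u/w$, the partial derivatives of \eqref{eq:phi} and the tangential gradient are
\[
\varphi_u=\frac mw(2-v)P',\qquad\varphi_v=m(2v-P),\qquad\xi=\varphi_ue_1+\varphi_ve_2-(u\varphi_u+v\varphi_v)\,p .
\]

In the P\L{} neighborhood, $u^2+v^2\le1/4$. By the Cauchy-Schwarz inequality, $\|\xi\|^2\ge\frac34(\varphi_u^2+\varphi_v^2)$ there. We distinguish two cases.
\begin{itemize}
\item If $P\ge2$, then $|\varphi_v|\ge mP/2$ and $\varphi\le3mP$. Hence $\varphi_v^2\ge m^2P/2\ge m\varphi/6$.
\item If $P<2$, then $|u|<w$, so $\varphi_u^2\ge9m^2P$. Also $v^2\le\frac12(2v-P)^2+\frac12P^2\le\frac12(2v-P)^2+P$. Hence $m\varphi\le\frac12\varphi_v^2+\frac72m^2P\le\varphi_v^2+\varphi_u^2$.
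\end{itemize}
On the sphere $\grad f=\xi/2$. In both cases $\|\grad f\|^2\ge m\varphi/32=2\mu\varphi$, which is Assumption \ref{as:pl}.

Now let $u\ge w$. Then $\varphi\ge19m$. Moreover, $\|\xi\|\le|\varphi_u|+|\varphi_v|$, which is at most $Cm/w\le Caw$ for $q\le3$ and at most $Cau^3$ for $q\ge4$. This proves the first item.

On $[2.2,2.8]$ we have $P'\le-4$ and $P\le32$. There $\varphi_u\le-4m/w$ and $|\varphi_v|\le34m\le0.1|\varphi_u|$. Since $u\le0.028$,
\[
-[\xi]_1=(1-u^2)|\varphi_u|+uv\varphi_v\ge0.9|\varphi_u|,\qquad\|\xi\|\le1.1|\varphi_u|.
\]
This proves the second item. \qed

\pf{Lemma \ref{lem:barrier}}
On $\St^{1/2}$, the function $f$ depends only on $p=x/\|x\|$, so $\grad f(x)=\frac12\|x\|\xi(p)$. Hence $\bar x_k-\alpha\Lambda(\bar x_k)$ is a positive multiple of $p_k-\beta_k\xi_k$, and
\begin{equation}\label{eq:sphere}
\Pi\big(\bar x_k-\alpha\Lambda(\bar x_k)\big)=\frac{p_k-\beta_k\xi_k}{\sqrt{1+\beta_k^2\|\xi_k\|^2}},\qquad
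\beta_k\triangleq\frac{\alpha/2}{1-\alpha\lambda(\|\bar x_k\|^2-1)}\in\Big[\frac\alpha3,\alpha\Big].
\end{equation}
Together with \eqref{eq:avg}, this gives
\[
u_{k+1}\ge u_k-\beta_k[\xi_k]_1-C\alpha^2\|\xi_k\|^2-C_3\gamma Q_k .
\]
Add $\eta$ times \eqref{eq:nu} to \eqref{eq:Q}, and use $g_k\le C$ and $g_k\le C(\|\xi_k\|+\nu_k)$. We get
\begin{align*}
Z_{k+1}&\le\big(1-\tfrac\gamma4+C\eta\gamma\big)Q_k+(1-\alpha\lambda+C\eta\alpha)\,\eta\nu_k+C\eta^2\alpha\|\xi_k\|\\
&\le\big(1-\tfrac{\alpha\lambda}2\big)Z_k-\tfrac\gamma8Q_k+C\eta\alpha\|\xi_k\| .
\end{align*}
Set $B_3=8C_3$. For $j\in\{1,10\}$, the last two estimates yield
\begin{equation}\label{eq:cone}
u_{k+1}-jB_3Z_{k+1}\ge u_k-\big(1-\tfrac{\alpha\lambda}2\big)jB_3Z_k+J_k,\qquad J_k\triangleq-\beta_k[\xi_k]_1-C\eta\alpha\|\xi_k\|.
\end{equation}

Assume \eqref{eq:barrier} at iteration $k$, so that $u_k\ge2.2w$. By the first item of Lemma \ref{lem:instance}, $J_k\ge-Ca\alpha u_k\ge-\frac{\alpha\lambda}2u_k$ for small $a$. Then \eqref{eq:cone} with $j=10$ gives
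\[
u_{k+1}-10B_3Z_{k+1}\ge\big(1-\tfrac{\alpha\lambda}2\big)(u_k-10B_3Z_k)\ge0 .
\]
Now take $j=1$. If $u_k\le2.8w$, the second item of Lemma \ref{lem:instance} gives $J_k\ge(\frac16-C\eta)\alpha\|\xi_k\|\ge0$, so $u_k-B_3Z_k$ does not decrease. If $u_k>2.8w$, we use $B_3Z_k\le u_k/10$ and $\alpha\lambda/2\le1/10$ to get $u_{k+1}-B_3Z_{k+1}\ge0.8u_k>2.2w$. \qed

\pf{Lemma \ref{lem:drift}}
Let $H\triangleq\grad h$, so that $\Lambda_i=\Lambda+s_iH$. Explicitly,
\[
H(x)=\tfrac18(\zeta+[x]_1)\big(\|x\|^2e_1-[x]_1x\big),\qquad[H(x)]_1=\tfrac18(\zeta+[x]_1)\big([x]_2^2+[x]_3^2\big).
\]
Since $w\le D\le\eta^2\zeta$, we have $H(x_0)=\frac\zeta8e_1+\mathcal{O}(\eta^2\zeta)$. Thus Assumption \ref{as:het} holds. As $\omega^T=\sigma_W^T$,
\begin{equation}\label{eq:y0}
\tilde\Y_0=s\otimes\big(\tfrac{\zeta_T}8e_1+\mathcal{O}(\eta^2\zeta_T)\big).
\end{equation}

Let $\tau=\lceil A/\gamma\rceil$ for a constant $A\ge1$. Then $\alpha\tau\le2A\eta\le1$ for small $c_0$. We have $\rho_0+Q_0\le3D$, $X_k\le Q_k/\eta$ and $\nu_k\le C\rho_k$. Lemma \ref{lem:short} therefore gives, for $k\le\tau$,
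\begin{equation}\label{eq:M}
M_k\triangleq\Big(\frac1n\sum_i\|x_{i,k}-x^*\|^2\Big)^{1/2}\le\rho_k+X_k\le C\eta\zeta_T,\qquad Z_\tau\le C(e^{-A/4}+c_0)D .
\end{equation}
In particular, all these $x_{i,k}$ are within $1/8$ of $x^*$.

We first compute the disagreement. Unrolling \eqref{eq:alg} from $\tilde\X_0=0$ gives
\[
\tilde\X_k=-\alpha k\W^{k-1}\tilde\Y_0-\alpha\sum_{j=1}^{k-1}(k-j)\W^{k-j-1}(\tilde\bL_j-\tilde\bL_{j-1}).
\]
Here $\|\tilde\bL_j-\tilde\bL_{j-1}\|\le C\sqrt n(M_j+M_{j-1})$. Also $\alpha\sum_{l\ge1}l\sigma_W^{l-1}=\alpha/\gamma^2\le c_0$ and $k\sigma_W^{k-1}\le1/\gamma$. With \eqref{eq:y0} and \eqref{eq:M}, we obtain
\begin{equation}\label{eq:dev}
\frac1{\sqrt n}\Big\|\tilde\X_k+\frac{\alpha\zeta_T}8\,k\omega^{k-1}\,s\otimes e_1\Big\|\le Cc_0\eta\zeta_T,\qquad k\le\tau .
\end{equation}

We next compute its effect on the average. Near $x^*$, we have $\|\grad f(x)\|\le Ca\|x-x^*\|$. The first coordinate of the penalty term is $\lambda(\|x\|^2-1)[x]_1=\mathcal{O}(\|x-x^*\|^2)$. Finally,
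\[
[H(x)]_1=\tfrac\zeta8+\langle b,x-x^*\rangle+\mathcal{O}(\|x-x^*\|^2),\qquad b\triangleq\tfrac18e_1+\tfrac\zeta4e_3 .
\]
Using $\sum_is_i=0$ and then \eqref{eq:M} and \eqref{eq:dev},
\[
[\bar y_k]_1=\frac1n\sum_is_i\langle b,x_{i,k}-\bar x_k\rangle+\mathcal{O}(aM_k+M_k^2)
=-\frac{\alpha\zeta_T\|s\|^2}{64n}\,k\omega^{k-1}+\mathcal{O}\big((a+c_0)\eta\zeta_T\big).
\]
We have $\sum_{k\ge1}k\omega^{k-1}=(1-\omega)^{-2}$, and the tail satisfies
\[
\sum_{k\ge\tau}k|\omega|^{k-1}\le\frac{\sigma_W^{\tau-1}(\tau\gamma+\sigma_W)}{\gamma^2}\le\frac{(A+2)e^{1-A}}{\gamma^2}\le\frac{Ce^{-A/4}}{\gamma^2}.
\]
Now sum $[\bar x_{k+1}]_1=[\bar x_k]_1-\alpha[\bar y_k]_1$ over $k<\tau$. By Definition \ref{def:spread}, the identity $\alpha^2\zeta_T/\gamma^2=D$ and the bound $[x_0]_1\ge-w\ge-\vartheta D/500$,
\[
[\bar x_\tau]_1\ge\Big(\frac\vartheta{64}-\frac\vartheta{500}-Ce^{-A/4}-CA(a+c_0)\Big)D .
\]
Choose $A$ large, and then $a$ and $c_0$ small, so that the right side is at least $\vartheta D/100$ and \eqref{eq:M} gives $10B_3Z_\tau\le\vartheta D/200$. Since $\|\bar x_\tau\|\le2$, we get $u_\tau\ge\vartheta D/200$. Hence $u_\tau\ge10B_3Z_\tau$ and $u_\tau-B_3Z_\tau\ge0.9u_\tau\ge2.25w$. \qed

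\pf{Theorem \ref{thm:lower}}
Fix $a$ and $c_0$ as above, and use the objectives \eqref{eq:instance}. Then $w=(64/a)^{1/\bq}\kappa^{-1/\bq}\ge\kappa^{-1/\bq}$, and $w\le1/100$ for $\kappa\ge C$. By \eqref{eq:steps},
\begin{equation}\label{eq:ratio}
\eta^2\zeta_T=(\alpha/\alpha_*)^2\kappa^{-1/\bq}.
\end{equation}
So $\alpha\ge C\alpha_*$ implies $D\ge500w/\vartheta$. Lemmas \ref{lem:drift} and \ref{lem:barrier} give $u_k\ge2.2w$ for all $k\ge\tau$.

Since $f\ge0$, we have $E_k\ge0$, and \eqref{eq:E} forces $\Gamma_k\to0$. Thus $X_k\to0$ and, by \eqref{eq:equiv}, $\nu_k\to0$ and $\xi_k\to0$. Every accumulation point $\hat x$ is therefore a stationary point on the sphere with $[\hat x]_1\ge2.2w$. By Lemma \ref{lem:instance}, $f(\hat x)\ge19m\ge\mu$. Assumption \ref{as:pl} excludes such a point within distance $2\delta$ of $\cS$. \qed

\subsection{Proofs in Section \ref{sec:upper}}

\pf{Lemma \ref{lem:star}}
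Let $\ell=\|p-x^*\|$ and $\phi(t)=f(\Pi(x^*+t(p-x^*)))-f^*$ for $t\in[0,2]$. The argument of $\Pi$ is within $2\ell\le1/8$ of $x^*$, so its projection is within $4\ell\le\delta$ of $x^*$. Hence $\phi\ge0$. By Lemma \ref{lem:basic},
\[
\phi(0)=\phi'(0)=0,\qquad|\phi^{(\bq)}|\le C\ell^{\bq},\qquad\phi'(1)=\langle\xi(p),p-x^*\rangle .
\]
The Taylor polynomial of $\phi$ of degree $\bq-1$ at $0$ is a combination of $t^2$ and $t^3$. The linear functional $\phi\mapsto\phi'(1)-\phi(1)-\frac14\phi(2)$ vanishes on both. Applying it to the Taylor remainder gives
\[
\phi'(1)-\phi(1)\ge\tfrac14\phi(2)-C\ell^{\bq}\ge-C\ell^{\bq},
\]
which is the claim. \qed

\pf{Proposition \ref{prop:relax}}
We have $\rho_0+Q_0\le3w$. Let $K_1=\lceil1/\alpha\rceil$. By Lemma \ref{lem:short}, $\rho_k+Q_k\le Cw$ for $k\le K_1$. Since $\gamma K_1\ge1/\eta$, the same lemma gives
\[
Q_{K_1}^2/\eta\le C\eta^{-1}\big(e^{-1/(4\eta)}+\eta^3\big)^2w^2\le Cw^2 .
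\]
As $F$ and $\nabla F$ vanish at $x^*$, also $F(\bar x_{K_1})\le Cw^2$. Thus $E_{K_1}\le Cw^2$, which settles the case $q=2$.

Let $q\ge3$. Relabel iteration $K_1$ as iteration $0$, and put $\ell_k\triangleq\|p_k-x^*\|$. Then $\ell_0,\nu_0,Q_0\le Cw$ and $E_0\le Cw^2$. For a constant $R\ge1$ to be chosen, let
\[
K=\lceil R^{-4}w^{2-\bq}/\alpha\rceil .
\]
We take $w$ so small that $Rw\le\delta/4$ and $w\le R^{-4}$. Then $\alpha K\le2R^{-4}w^{2-\bq}\le2R^{-4}w^{-2}$.

\emph{Step 1: $\ell_k\le Rw$ for all $k\le K$.} In this step the constants $C$ do not depend on $R$. Define
\[
V(x)\triangleq\tfrac12\big\langle\Pi(x)-x^*,\,G_{x^*}^{-1}(\Pi(x)-x^*)\big\rangle,\qquad V_k\triangleq V(\bar x_k),
\]
so that $\ell_k^2/2\le V_k\le\ell_k^2$. Suppose that $\ell_j\le Rw$ for all $j\le k$, where $k<K$. By Lemma \ref{lem:basic}, \eqref{eq:G} and $\|G_{p_j}-G_{x^*}\|_2\le\ell_j$,
\[
\Pi'(\bar x_j)\Lambda(\bar x_j)=G_{p_j}\xi_j+\mathcal{O}(\nu_j)=G_{x^*}\xi_j+\mathcal{O}(\ell_j\|\xi_j\|+\nu_j).
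\]
Lemma \ref{lem:star}, the bound $f(p_j)\ge f^*$ and \eqref{eq:equiv} then give
\[
\langle\nabla V(\bar x_j),\Lambda(\bar x_j)\rangle\ge\langle p_j-x^*,\xi_j\rangle-C(\ell_j^2g_j+\ell_j\nu_j)\ge-C(\ell_j^{\bq}+\ell_j^2g_j+\ell_j\nu_j).
\]
We have $\|\nabla V(\bar x_j)\|\le C\ell_j$, and $\|\nabla^2V\|\le C$ on the ball of radius $1/8$ around $\bar x_j$. So \eqref{eq:avg} implies
\begin{equation}\label{eq:V}
V_{j+1}\le V_j+C\alpha(\ell_j^{\bq}+\ell_j^2g_j+\ell_j\nu_j)+C\ell_j\gamma Q_j+C\alpha^2\Gamma_j^2 .
\end{equation}

We now bound the sums over $j\le k$. Since $\ell_{k+1}\le\ell_k+C\alpha\le\delta$, we have $E_{k+1}\ge0$. Summing \eqref{eq:E} and applying the Cauchy-Schwarz inequality,
\[
\sum_j\alpha\Gamma_j^2\le Cw^2,\qquad\sum_j\alpha g_j\le Cw\sqrt{\alpha K}\le CR^{-2}.
\]
Summing \eqref{eq:Q} and \eqref{eq:nu}, and using $\eta^2\le w$,
\[
\sum_j\gamma Q_j\le4Q_0+C\eta^2\sum_j\alpha g_j\le Cw,\qquad
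\sum_j\alpha\nu_j\le C\Big(\nu_0+\sum_j\alpha^2g_j^2+\sum_j\gamma Q_j\Big)\le Cw .
\]
Inserting these bounds into the sum of \eqref{eq:V} gives
\[
\ell_{k+1}^2\le C\big(w^2+R^{-4}w^{2-\bq}(Rw)^{\bq}+(Rw)^2R^{-2}+Rw^2\big)\le C_4Rw^2 .
\]
Choose $R\ge C_4$ large enough that also $\ell_0\le Rw$. The claim follows by induction. From now on $R$ is a fixed constant.

\emph{Step 2: $E_K\le Cw^{\bq}$.} For $k\le K$, the three terms of
\[
E_k=(f(p_k)-f^*)+B_1\nu_k^2+B_2Q_k^2/\eta
\]
are nonnegative, and $E_k\le E_0\le Cw^2$. Hence $\nu_k,Q_k\le Cw$, and so $\|\bar x_k-x^*\|\le Cw$. Each of $\|\xi_k\|$, $\nu_k$ and $Q_k/\eta$ is at most $C\Gamma_k$. Lemma \ref{lem:star} therefore gives
\[
E_k\le C_5(w\Gamma_k+w^{\bq}).
\]
If $E_K\le2C_5w^{\bq}$, we are done. Otherwise $E_k>2C_5w^{\bq}$ for all $k\le K$, so $\Gamma_k\ge E_k/(2C_5w)$. Then \eqref{eq:E} gives $E_{k+1}\le E_k-c\,\alpha E_k^2/w^2$, and hence $1/E_{k+1}\ge1/E_k+c\,\alpha/w^2$ for $k<K$. It follows that $E_K\le Cw^2/(\alpha K)\le Cw^{\bq}$. In the original labeling, this is iteration $K_1+K\le Cw^{2-\bq}/\alpha$. \qed

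\pf{Theorem \ref{thm:upper}}
Let $w=c_1\kappa^{-1/\bq}$ with $c_1\le1$, and let $x^*$ be a point of $\cS$ nearest to $x_0$. By \eqref{eq:ratio}, $\eta^2\zeta_T\le w$. If $q\ge3$, then $\zeta_T\ge1$ and so $\eta^2\le w$. For small $c_1$, Proposition \ref{prop:relax} gives an iteration $K$ with
\[
\dist(p_K,\cS)\le\delta,\qquad E_K\le Cc_1^{\bq}\mu\le\mu\delta^2/8 .
\]
With $c_1$ now fixed, we also have $\alpha\mu K\le C\mu w^{2-\bq}\le C$.

Let $k\ge K$ and suppose that $\dist(p_k,\cS)\le\delta$. Since $f(p_k)-f^*\le E_k\le E_K$, Lemma \ref{lem:qg} gives $\dist(p_k,\cS)\le\delta/2$. Then $\dist(p_{k+1},\cS)\le\delta/2+C\alpha\le\delta$. By induction, Assumption \ref{as:pl} applies at every $p_k$ with $k\ge K$. With \eqref{eq:G} and \eqref{eq:equiv} it gives $E_k\le C\Gamma_k^2/\mu$, so $E_{k+1}\le(1-c\,\alpha\mu)E_k$. By Lemma \ref{lem:qg} again,
\[
\dist(\bar x_k,\cS)^2\le CE_k/\mu\le C(1-c\,\alpha\mu)^{k-K}.
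\]
For $k\le K$ this distance is at most $Cw$. Since $\alpha\mu K\le C$, we conclude that $\dist(\bar x_k,\cS)\le C(1-c\,\alpha\mu)^k$ for all $k$, and the same bound holds for $g_k$.

As $c\,\alpha\mu\le\gamma/8$, unrolling \eqref{eq:Q} gives $Q_k\le C\eta^2(1-c\,\alpha\mu)^k$. Finally, $\|x_{i,k}-\bar x_k\|\le\sqrt n\,Q_k/\eta\le C(1-c\,\alpha\mu)^k$. \qed

\pf{Corollary \ref{cor:complexity}}
The stated order is $\log(1/\varepsilon)/(\alpha_*\mu)$. The upper bound is Theorem \ref{thm:upper} with $\alpha=c_1\alpha_*$. For admissible $\alpha\ge C\alpha_*$, Theorem \ref{thm:lower} with $x_0=x^*$ gives $N(\alpha,\varepsilon)=\infty$.

For smaller $\alpha$, give every agent the function $f$ of \eqref{eq:instance}. Start at $x_0=(0,v_0,\sqrt{1-v_0^2})$ with $v_0=\frac12c_1\kappa^{-1/\bq}$. All agents then coincide, and $p_{k+1}$ is given exactly by \eqref{eq:sphere}. On the circle $u=0$ we have $\xi=2mv(e_2-vp)$, so this circle is invariant. The coordinate $v_k=[p_k]_2$ satisfies
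\[
v_{k+1}=\frac{1-2m\beta_k(1-v_k^2)}{\sqrt{1+\beta_k^2\|\xi_k\|^2}}\,v_k\ge(1-C\alpha\mu)v_k .
\]
Since $\dist(\bar x_k,\cS)\ge v_k/2$ and $\varepsilon\le c/\kappa\le(v_0/2)^2$, we get $N(\alpha,\varepsilon)\ge c\log(1/\varepsilon)/(\alpha\mu)$. The bound $\alpha<C\alpha_*$ completes the proof. \qed

\pf{Corollary \ref{cor:warm}}
For positive semidefinite $W$, the number $\sigma_W$ is an eigenvalue, so Definition \ref{def:spread} holds with $\omega=\sigma_W$ and some $\vartheta>0$. By \eqref{eq:ratio}, Theorem \ref{thm:upper} applies when $\eta^2\zeta\sigma_W^T\le c\kappa^{-1/2}$, and Theorem \ref{thm:lower} applies when $\eta^2\zeta\sigma_W^T\ge C\kappa^{-1/2}$. Taking logarithms proves the claim. \qed

\end{document}
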